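# Online Imitation Learning without a Stability Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) searches for a policy that is optimal on its own state distribution. Efficient algorithms are known when the curvature of the loss dominates the sensitivity of that distribution, and general continuous online learning becomes exponentially hard in the dimension just past this threshold. We show that IL with softmax or linear-Gaussian policies has no such threshold. In every episodic MDP, one algorithm attains $O(\log^2N)$ dynamic regret from one rollout per round. The constant is bounded independently of the dimension, and the running time is polynomial for each fixed worst-case ratio of sensitivity to curvature. We also determine how the constant grows. In dimension $d$ and horizon $T$, the minimax dynamic regret of a normalized problem class is $(1+\sqrt T/d)^{\Theta(d)}$ up to the factor $\log^2N$. In high dimension this is $\exp(\Theta(\sqrt T))$. Finally, we extend the algorithm to losses without curvature and to fitted Q-iteration.

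## 1 Introduction

Online IL trains a policy on the states that the policy itself visits [1]. The loss therefore moves with the learner, and the natural target is an equilibrium: a policy that is optimal on its own state distribution [2, 3]. Lee, Cheng, Goldberg and Boots [4, 5] formalized this loop as Continuous Online Learning (COL) and identified sublinear dynamic regret with finding an equilibrium. They showed that the task is PPAD-hard in general. They also showed that gradient descent solves it when the strong convexity $\alpha$ of the loss exceeds the sensitivity $\beta$ of its gradient to the policy being run, with regret $O(\sqrt N)$ after $N$ sampled rollouts. But $\beta$ depends on the unknown dynamics and can grow with the horizon, so a learner can rarely count on $\alpha>\beta$.

Later work, much of it on performative prediction [6], suggests that the condition is unavoidable. Convergence at rate $1/n$ is known for $\beta<\alpha$ [7], and accuracy $\epsilon$ is efficiently attainable up to $\beta/\alpha=1+O(\epsilon)$ [8, 9]. Slightly beyond that, the general problem is PPAD-complete and takes $2^{\Omega(d)}$ queries [10]. PPAD-hardness also holds within IL, for mixtures of deterministic policies [11]. The known general remedies are to search a grid or to settle for a distribution over models [8, 12], no member of which need be optimal on its own distribution.

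This paper determines the cost of online IL without a stability condition, for the standard classes of stochastic linear policies. The main result is an algorithm whose $n$th policy is $O(\log n/n)$-optimal on its own distribution, in every MDP. If $\kappa$ is the worst-case bound on $\beta/\alpha$, the constant is $(1+\kappa/d)^{O(d)}\le e^{O(\kappa)}$. A lower bound for randomized learners shows that this dependence is optimal up to the constant in the exponent.

The algorithm uses two facts that the COL abstraction discards. First, the sensitivity of an IL problem is controlled by a matrix of bounded *trace*, so only boundedly many directions can be unstable at any policy. Second, the learner knows the likelihood of its own actions, so many candidate policies can share the same rollouts.

## 2 Online Imitation Learning as Continuous Online Learning

Consider an MDP with horizon $T$ and unknown initial distribution and transitions. Policies $\pi_x$ are indexed by a compact convex set $\mathcal X\subset\mathbb R^d$ of Euclidean diameter $D$. Let $P_x$ be the law of the trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$ under $\pi_x$. An expert defines a loss $c(s,y)$ for the parameter $y$ at the state $s$, and we set

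$$c(\tau,y)=\frac1T\sum_{t=1}^Tc(s_t,y),\qquad f_x(y)=\mathbb E_{\tau\sim P_x}c(\tau,y).$$

In round $n$ the learner picks $x_n\in\mathcal X$, observes one trajectory $\tau_n\sim P_{x_n}$, and learns $c(\tau_n,\cdot)$ from the expert. The gap of a policy and the dynamic regret are

$$\rho(x)=f_x(x)-\min_{y\in\mathcal X}f_x(y),\qquad \mathrm{Regret}_N=\sum_{n=1}^N\rho(x_n).$$

The learner may randomize, but each policy it plays is judged on its own distribution.

We assume that $c(s,\cdot)$ is convex on $\mathcal X$ with subgradients $\nabla c$ of norm at most $G$, and that each $f_x$ is $\alpha$-strongly convex. These assumptions imply $D\le2G/\alpha$ and $\rho\le G^2/(2\alpha)$. We do not assume that the loss is smooth or that the expert belongs to the policy class.

**Definition 1.** The policy class is *log-linear with scale $B$* if

$$\pi_x(da\mid s)=\exp\big(\langle x,\phi(s,a)\rangle-A_s(x)\big)\,\mu_s(da),\qquad x\in\mathbb R^d,$$

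for known features $\phi$ and probability measures $\mu_s$, and there are known matrices $H(s)$ with $\nabla^2A_s(x)\preceq H(s)$ for all $x$ and $\operatorname{tr}H(s)\le B^2$.

Softmax policies on finitely many actions qualify with $H(s)=\sum_a\phi(s,a)\phi(s,a)^\top$. Gaussian policies $\mathcal N(\Phi(s)x,\sigma^2I)$ qualify with $H(s)=\Phi(s)^\top\Phi(s)/\sigma^2$. We assume Definition 1 throughout, with $B>0$, and the learner knows $B,G,\alpha$.

Write $H(\tau)=\sum_tH(s_t)$, $\Sigma_x=\mathbb E_{P_x}H(\tau)$ and $\|u\|_M^2=u^\top Mu$. Let $b(x)=\arg\min_{\mathcal X}f_x$ be the best response.

**Proposition 1.** *For $x,x'\in\mathcal X$, the function $f_x-f_{x'}$ is Lipschitz with constant $G\|x-x'\|_{\Sigma_x}$, and*

$$\|b(x)-b(x')\|\le\frac G\alpha\|x-x'\|_{\Sigma_x}.$$

Since $\operatorname{tr}\Sigma_x\le B^2T$, the problem is $(\alpha,\beta)$-regular in the sense of [4] with $\beta=GB\sqrt T$, whatever the MDP. The equilibrium set $X^\star=\{x:b(x)=x\}$ is nonempty by Brouwer's theorem. Our bounds are stated in terms of

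$$\kappa=\frac{GB\sqrt T}{\alpha},\qquad k=1+\kappa,\qquad \omega=BD\sqrt T\le2\kappa,\qquad \Gamma_d(u)=\Big(1+\frac ud\Big)^d.$$

Note that $1+u\le\Gamma_d(u)\le e^u$, and $\Gamma_d(au)\le\Gamma_d(u)^a$ for $a\ge1$. A particular MDP may have a smaller sensitivity than $GB\sqrt T$, but the analysis of [4] applies to all MDPs only when $\kappa$ is below a constant.

## 3 Hardness of Online Imitation Learning

We begin with what no learner can do. A simple family of problems suffices.

**Definition 2.** In a *hinge problem*, $\mathcal X$ is the unit ball and the actions are $\pm1$. Each state has a feature vector $\varphi(s)$ of norm at most $1$ and an expert action $\pi^\star(s)$. The policies are $\pi_x(a\mid s)\propto e^{a\langle x,\varphi(s)\rangle}$, and

$$c(s,y)=\max\{0,\,1-\pi^\star(s)\langle y,\varphi(s)\rangle\}+\tfrac18\|y\|^2.$$

Here $B=1$, $G=5/4$, $\alpha=1/4$ and $\kappa=5\sqrt T$.

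**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d,T\ge C_0$. For every randomized learner and every $N\ge\Gamma_d(\sqrt T)$, some hinge problem has*

$$\mathbb E\,\mathrm{Regret}_N\ge\Gamma_d(\sqrt T)^{c_0}.$$

*If $d\ge\sqrt T$, there is a hinge problem on which, with probability at least $1/2$, each of the first $e^{c_0\sqrt T}$ policies has gap at least $c_0$.*

The hard MDP spends the first part of each episode estimating the learner's parameter from its actions. It then presents a state whose label pushes the parameter along a hidden path. Only the end of the path is near an equilibrium, and each episode reveals one more piece of it.

The vector field around the path follows Hirsch, Papadimitriou and Vavasis [13] and the Euclidean version of Rubinstein [14]. The argument that the path stays hidden is of the type used in [15]. The full proof is in Appendix B.

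## 4 Reduction by Likelihood

The cost in Theorem 1 turns out to be essentially the only one.

**Theorem 2.** *There are an absolute constant $C$ and, for each $\delta\in(0,1)$, a learner such that in every MDP, with probability at least $1-\delta$,*

$$\rho(x_n)\le C\,\frac{G^2}{\alpha}\,k^{17}\,\Gamma_d(\omega)^2\,\frac{\ln(2n/\delta)}{n}\qquad\text{for all }n\ge1.$$

*In particular, for $N\ge2$ and $\delta=1/N$, with a larger absolute constant $C$,*

$$\mathbb E\,\mathrm{Regret}_N\le C\,\frac{G^2}{\alpha}\,\Gamma_d(\kappa)^{21}\ln^2N\le C\,\frac{G^2}{\alpha}\,e^{21\kappa}\ln^2N.$$

*Round $n$ takes $(2n)^{O(k^2\ln 2k)}\operatorname{poly}(d,T)$ operations.*

An operation is an arithmetic step, an eigendecomposition, an evaluation of $\pi_x$, $H$ or $\nabla c$, or a projection onto $\mathcal X$ or its intersection with a ball. For fixed $\kappa$ the algorithm thus runs in polynomial time, in a regime where general COL needs exponentially many queries. We have not optimized the exponents $17$ and $21$.

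**Corollary 1.** *For $d,T\ge C_0$ and $N\ge\Gamma_d(\sqrt T)$, the minimax expected dynamic regret over hinge problems lies between $\Gamma_d(\sqrt T)^{c_0}$ and $\Gamma_d(\sqrt T)^{C}\ln^2N$.*

This follows by combining the two theorems. The cost of an equilibrium is therefore polynomial in the horizon for fixed $d$, and it stops growing with the dimension at $d\approx\sqrt T$.

To describe the algorithm, multiply parameters by $\alpha/G$, features by $G/\alpha$ and losses by $\alpha/G^2$. This leaves $\kappa$ and $\omega$ unchanged and gives

$$G=\alpha=1,\qquad D\le2,\qquad \rho\le\tfrac12,\qquad \operatorname{tr}H(\tau)\le\kappa^2.\tag{1}$$

We use these units in the rest of this section and in Appendix C. Set $\theta=\big(1-\frac1{16k^2}\big)^{1/2}$.

The first ingredient replaces contraction. A best response may move away from an equilibrium, but then one of a few other moves gets closer.

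**Proposition 2.** *Let $y\in\mathcal X$ and $r>0$. Suppose $\hat b\in\mathcal X$ and $\hat\Sigma\succeq0$ satisfy*

$$\|\hat b-b(y)\|\le r/4,\qquad\|\hat\Sigma-\Sigma_y\|_F\le1/8,\qquad\operatorname{tr}\hat\Sigma\le k^2.$$

*Define the children of $y$ to be $\hat b$ and the projections onto $\mathcal X$ of $y\pm\frac r{4k}v$, where $v$ ranges over the vectors of an orthonormal eigenbasis of $\hat\Sigma$ whose eigenvalues are at least $1/16$. There are at most $33k^2$ children. Every $x^\star\in X^\star$ within distance $r$ of $y$ is within distance $\theta r$ of a child.*

This is an analogue of the squeezing property used to construct exponential attractors of dissipative equations [16]. Here the few unstable directions change with $y$ and must be estimated.

Iterating Proposition 2 produces a list of candidates whose length is polynomial in the inverse accuracy. Running each candidate separately would cost polynomial regret. The second ingredient serves the entire list at a cost logarithmic in its length, and it allows a nearby *proxy* to be run in place of each candidate.

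A *task* for $y$ consists of a compact convex set $Z$ of diameter at most $R$ in a Euclidean space, and a loss $h(\tau,\cdot)$ that is convex on $Z$ with subgradients of norm at most $L$. Put $K=e^3\Gamma_d(\omega)^2$.

**Proposition 3.** *Let $Y$ be a finite list of points of $\mathcal X$. Give each $y\in Y$ two tasks and a proxy $z(y)\in\mathcal X$ with $\|z(y)-y\|\le1/k$. For $\varepsilon\in(0,1]$ and $\ell\ge1$, there is a procedure that runs only proxies, for $m=\lceil64K\ell/\varepsilon^2\rceil$ episodes in total. With probability at least $1-4|Y|e^{-\ell}$, it returns for every task of every $y$ a point $\bar\zeta\in Z$ with*

$$\mathbb E_{P_y}h(\tau,\bar\zeta)-\min_{\zeta\in Z}\mathbb E_{P_y}h(\tau,\zeta)\le RL\varepsilon.$$

Reusing trajectories by importance weighting goes back at least to [17], at a cost exponential in $T$. The constant $K$ is instead a bound on a Shtarkov sum [18], which we control by the Gaussian mixture argument of Kakade and Ng [19]. Related measures of overlap govern bandits with expert advice and with mediator feedback [20, 21, 22]. The procedure adapts EXP4 [23] with implicit exploration [24].

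**The algorithm.** Let $r_j=2\theta^j$ and $\ell_j=\ln(8/\delta)+j\ln(66k^2)$. Start with $Y_0=\{x_0\}$ for any $x_0\in\mathcal X$, and let $z(x_0)=x_0$. Stage $j=0,1,\dots$ does the following, with $r=r_j$.

1. *Estimate.* Apply Proposition 3 to $Y_j$ with $\varepsilon=r/(1024k^4)$ and $\ell=\ell_j$. The first task of $y$ has loss $c(\tau,\cdot)$ on $\{u\in\mathcal X:\|u-y\|\le4k^2r\}$ and returns $\hat b(y)$. The second has loss $\frac12\|M-H(\tau)\|_F^2$ on $\{M\succeq0:\operatorname{tr}M\le k^2\}$ and returns $\hat\Sigma_y$.
2. *Prune.* Discard $y$ if $\|\hat b(y)-y\|>2kr$.
3. *Branch.* Let $Y_{j+1}$ list the children of the remaining points. The proxy of a child of $y$ is $\hat b(y)$ if $3k^2r\le1$, and is the child itself otherwise.

If the list becomes empty, the learner plays $x_0$ from then on. Appendix C shows that, with high probability, the list tracks every equilibrium and every proxy has a small gap.

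## 5 Applications

The equilibrium is unique when $\alpha>\beta$ [4]. Without that condition, the equilibrium set still has bounded dimension.

**Corollary 2.** *For $\epsilon\le1/2$, the set $X^\star$ can be covered by $\epsilon^{-O(k^2\ln2k)}$ balls of radius $\epsilon G/\alpha$, regardless of $d$.*

*Proof.* In the units (1), start from any point with $r=2$. Apply Proposition 2 with exact $b(y)$ and $\Sigma_y$ for $\lceil32k^2\ln(2/\epsilon)\rceil$ generations. ∎

Theorem 2 depends exponentially only on $\omega$, which does not involve $\alpha$. Curvature can therefore be dropped at the price of a slower rate and a longer running time.

**Corollary 3.** *If the losses are only convex, then for each $N\ge2$ some learner has*

$$\mathbb E\,\mathrm{Regret}_N\le C\,GD\,\Gamma_d(\omega)^{19}N^{18/19}\ln^2N.$$

*Proof.* Let $u=N^{1/19}$ and add $\frac{G}{2Du}\|y-x_0\|^2$ to the loss. This changes each gap by at most $GD/(2u)$. The new problem has gradient bound $2G$, curvature $G/(Du)$ and $\kappa=2\omega u$. Summing the first bound of Theorem 2 with $\delta=1/N$ shows that its regret is $O\big(GDu(1+2\omega u)^{17}\Gamma_d(\omega)^2\ln^2N\big)$. Now use $1+\omega\le\Gamma_d(\omega)$. ∎

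The concluding section of [4] proposes studying fitted Q-iteration as a COL problem. Take finitely many actions, $Q_x(s,a)=\langle x,\phi(s,a)\rangle$, the Boltzmann policy $\pi_x\propto e^{Q_x}$, and $H(s)=\sum_a\phi(s,a)\phi(s,a)^\top$. Let $f_x(y)=\mathbb E_{P_x}c_x(\tau,y)$, where

$$c_x(\tau,y)=\frac1{2T}\sum_{t=1}^T\Big(Q_y(s_t,a_t)-R(s_t,a_t)-\gamma_0\max_aQ_x(s_{t+1},a)\Big)^2+\frac\alpha2\|y\|^2.$$

Here $R$ is the observed reward, $\gamma_0\le1$ is the discount, and the maximum is omitted at $t=T$.

**Corollary 4.** *If $\|\nabla_yc_x(\tau,y)\|\le G_0$ for all $x,y\in\mathcal X$ and all $\tau$, then Theorem 2 holds for this problem with $G=G_0+B$.*

*Proof.* Use $c_y$ as the loss of the first task of $y$. The proof of Theorem 2 uses the dependence of $f_x$ on $x$ only through Proposition 1, so we check that proposition. Write

$$f_x-f_{x'}=\mathbb E_{P_x}[c_x-c_{x'}]+(\mathbb E_{P_x}-\mathbb E_{P_{x'}})c_{x'}.$$

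The second term is $G_0\|x-x'\|_{\Sigma_x}$-Lipschitz, as in Appendix A. For the first, $\|\phi\|\le B$ gives

$$\|\nabla_y(c_x-c_{x'})\|\le\frac BT\sum_{t<T}\|x-x'\|_{H(s_{t+1})}\le B\|x-x'\|_{H(\tau)}.$$

By Jensen's inequality, the expectation of the right side is at most $B\|x-x'\|_{\Sigma_x}$. ∎

No Bellman completeness or contraction assumption is needed.

## 6 Conclusion

For log-linear policies, the condition $\alpha>\beta$ does not mark the limit of efficient online IL. Polylogarithmic dynamic regret is possible in every MDP, at a cost of $(1+\kappa/d)^{\Theta(d)}$.

Several questions remain. The constants in the two exponents do not match, and we do not know whether $\ln^2N$ can be replaced by $\ln N$. The exponent of the running time is nearly quadratic in $\kappa$, whereas that of the regret is at most linear. The algorithm is meant to settle complexity and is not practical for large $\kappa$. Finally, the hard MDP remembers the learner's actions across the episode, and it would be useful to know how much mixing lowers the cost.

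## A Proof of Proposition 1

The transitions cancel in a likelihood ratio, and $\mathbb E_{\pi_x}[\phi(s,a)\mid s]=\nabla A_s(x)$. Hence

$$\mathrm{KL}(P_x\|P_{x'})=\mathbb E_{P_x}\sum_t\big[A_{s_t}(x')-A_{s_t}(x)-\langle\nabla A_{s_t}(x),x'-x\rangle\big]\le\tfrac12\|x-x'\|_{\Sigma_x}^2.$$

Pinsker's inequality gives $\|P_x-P_{x'}\|_1\le\|x-x'\|_{\Sigma_x}$. Since each $c(\tau,\cdot)$ is $G$-Lipschitz, the first claim follows.

Let $\Delta=\|b(x)-b(x')\|$. By strong convexity, both $f_x(b(x'))-f_x(b(x))$ and $f_{x'}(b(x))-f_{x'}(b(x'))$ are at least $\alpha\Delta^2/2$. By the first claim their sum is at most $G\|x-x'\|_{\Sigma_x}\Delta$. ∎

## B Proof of Theorem 1

In this appendix $c_1$ and $C$ denote positive absolute constants whose values may change. We fix an absolute constant $\sigma_0\le1/60$ small enough for the finitely many steps below that require small $\sigma$.

Let $d'=4m+1$ be the largest integer of this form that is at most $\min\{d,\sigma_0^5\sqrt T\}$. For $C_0$ large, $m\ge60$ and $d'\ge\frac12\min\{d,\sigma_0^5\sqrt T\}$. Put

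$$\sigma=(d'/\sqrt T)^{1/5}\le\sigma_0,\qquad M=\lfloor\sigma^{-m/5}\rfloor.$$

All features will lie in $\mathbb R^{d'}$. Projecting $x$ onto this subspace leaves $P_x$ unchanged and does not increase $\rho$, so we may assume that the learner plays there.

### B.1 A random curve

Split $\mathbb R^{d'}=\mathbb R\mathbf e\oplus E_0\oplus\dots\oplus E_3$ orthogonally, with $\|\mathbf e\|=1$ and $\dim E_j=m$. Draw $v_1,\dots,v_{M+1}$ independently, with $v_i$ uniform on the unit sphere of $E_{i\bmod4}$. With $\psi(u)=\max\{0,1-u^2/4\}^2$, define

$$\xi(t)=\frac1{10}\Big(\min\{t,0\}^2\,\mathbf e+\sum_{i=1}^{M+1}\psi(t-i)\,v_i\Big),\qquad -5\le t\le M.$$

At any $t$, at most one index in each block has $\psi(t-i)\ne0$. Thus $\xi'$ is $C$-Lipschitz. Also $\langle\xi',\mathbf e\rangle\le0$. For $t\le-1$ the curve runs straight down the axis from $2.5\,\mathbf e$ to $0.1\,\mathbf e$, passing through $\mathbf e$. For $t\ge-1$ it has norm at most $0.3$.

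For $t\ge-1/2$, let $i(t)$ be the integer with $t-i(t)\in[-3/2,-1/2)$. We have $\psi\ge0.19$ on this interval and $\psi'\ge0.4$ on $[-7/4,-1/2]$. So $\|\xi'\|\ge c_1$ everywhere: use the $v_{i(t)}$-component for $t\ge-1/2$ and the $\mathbf e$-component otherwise.

Let $\mathcal E$ be the event that $\operatorname{dist}(v_i,\mathbb Rv_j)>\sqrt\sigma$ for all $j<i$. On $\mathcal E$,

$$\|\xi(t)-\xi(t')\|\ge c_1\min\{|t-t'|,\sqrt\sigma\}.\tag{2}$$

To see this, let $t'<t$. If $t<-1/2$, compare the $\mathbf e$-components. Otherwise let $i=i(t)$ and compare the components in $E_{i\bmod4}$. That of $\xi(t)$ is $\psi(t-i)v_i/10$. That of $\xi(t')$ is either $\psi(t'-i)v_i/10$ or a multiple of some $v_j$ with $j<i$. In the first case use $\psi(t-i)-\psi(t'-i)\ge0.4\min\{t-t',1/4\}$. In the second use $\mathcal E$.

### B.2 A vector field

For $y\in\mathbb R^{d'}$, let $t(y)$ be the smallest minimizer of $\|\xi(t)-y\|$, and let $r(y)$ be the minimum. Let $\mathbf t(y)$ be the unit tangent at $t(y)$. When $r(y)>0$, let $\mathbf n(y)=(\xi(t(y))-y)/r(y)$. Define the unit vector field

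$$F(y)=\begin{cases}\mathbf t(y)& r(y)\le\sigma,\\ \mathbf n(y)&\sigma<r(y)\le2\sigma,\\ -\mathbf t(y)&2\sigma<r(y)\le3\sigma,\\ \mathbf e& r(y)>3\sigma.\end{cases}$$

**Lemma 1.** *On $\mathcal E$, suppose $\|x\|\le1$ and $\|x-\xi(M)\|>4\sigma$. Then there is a $u$ with $\|u\|\le1$ such that $\langle F(y),u-x\rangle\ge\sigma^2$ whenever $\|y-x\|\le\sigma^2$.*

*Proof.* We have $|r(y)-r(x)|\le\sigma^2$. Since $\mathbf e$ lies on the curve and $\|x\|\le1$,

$$\langle\mathbf e,\mathbf e-x\rangle\ge\tfrac12\|\mathbf e-x\|^2\ge\tfrac12r(x)^2.\tag{3}$$

*Case 1: $r(x)>3.5\sigma$.* Here $F(y)=\mathbf e$. Take $u=\mathbf e$ and use (3).

*Case 2: $r(x)\le3.5\sigma$ and $\|x\|>3/4$.* The nearest points to $x$ and $y$ are interior to the straight part. Thus $\langle x,\mathbf e\rangle\ge1/2$, $\mathbf t(y)=-\mathbf e$ and $\mathbf n(y)=-y_\perp/\|y_\perp\|$, where $y_\perp$ is the component orthogonal to $\mathbf e$. If $r(y)>\sigma$, then for both $u=0$ and $u=\mathbf e$,

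$$\langle\mathbf n(y),u-x\rangle\ge r(y)-\sigma^2\ge\sigma^2.$$

If $r(x)\le1.5\sigma$, then $F(y)\in\{-\mathbf e,\mathbf n(y)\}$ and $u=0$ works. Otherwise $F(y)\in\{\mathbf n(y),\mathbf e\}$, and $u=\mathbf e$ works by (3).

*Case 3: $r(x)\le3.5\sigma$ and $\|x\|\le3/4$.* Now $t(x)$ is not an endpoint, so $\mathbf n(x)\perp\mathbf t(x)$ whenever $r(x)>0$. The nearest points to $x$ and $y$ are within $8\sigma$ of each other. For small $\sigma$, (2) gives $|t(x)-t(y)|\le C\sigma$, and hence $\|\mathbf t(y)-\mathbf t(x)\|\le C\sigma$.

If $r(x)>\sigma/2$, Taylor's formula gives $|\langle\xi(t(y))-\xi(t(x)),\mathbf n(x)\rangle|\le C\sigma^2$. Therefore $r(y)\langle\mathbf n(y),\mathbf n(x)\rangle\ge r(x)-C\sigma^2$, and so $\|\mathbf n(y)-\mathbf n(x)\|\le C\sqrt\sigma$.

Let $w$ equal

$$\mathbf t(x),\qquad\mathbf t(x)+\mathbf n(x),\qquad\mathbf n(x)-\mathbf t(x),\qquad\text{or}\qquad\mathbf e-\mathbf t(x),$$

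according as $r(x)/\sigma$ lies in $[0,\frac12]$, $(\frac12,\frac32]$, $(\frac32,\frac52]$ or $(\frac52,\frac72]$. In each case $w$ is a unit vector or a sum of two unit vectors with nonnegative inner product, and $F(y)$ is within $C\sqrt\sigma$ of a summand. For small $\sigma$ this gives $\langle F(y),w\rangle\ge1/2$. Take $u=x+w/8$. ∎

### B.3 The MDP

Let $q=\lfloor T/(4d')\rfloor\ge T/(8d')$. In the first $2qd'$ steps, each coordinate vector of $\mathbb R^{d'}$ is presented as the feature $2q$ times. The expert action is $+1$ on half of these steps and $-1$ on the other half. The state records the time and the actions taken so far.

The average action on coordinate $j$ has mean $\tanh x_j$ and variance at most $1/(2q)$. Clip it to $[-\tanh1,\tanh1]$ and apply $\tanh^{-1}$, which is $3$-Lipschitz on that interval. Project the resulting vector onto the unit ball to obtain $\hat x$. Then

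$$\mathbb E\|\hat x-x\|\le\sqrt{9d'/(2q)}\le6d'/\sqrt T=6\sigma^5.\tag{4}$$

For the remaining $T'\ge T/2$ steps, the MDP stays in a state with expert action $+1$ and feature $\frac{T}{4T'}(\hat x+F(\hat x))$, whose norm is at most $1$. This state is identified with its feature. The only dependence on the $v_i$ is in the transition to it.

The hinge is affine on the unit ball, and the linear terms from the first phase cancel. Thus

$$f_x(y)=1-\tfrac14\langle h(x),y\rangle+\tfrac18\|y\|^2,\qquad h(x)=\mathbb E[\hat x+F(\hat x)].$$

For $x$ and $u$ as in Lemma 1, (4) and Markov's inequality give

$$\langle h(x)-x,u-x\rangle\ge\sigma^2-3\Pr(\|\hat x-x\|>\sigma^2)-2\,\mathbb E\|\hat x-x\|\ge\sigma^2-18\sigma^3-12\sigma^5\ge\sigma^2/2.$$

Comparing $x$ with $x+\lambda(u-x)$ for $\lambda=\sigma^2/8$ yields

$$\rho(x)\ge\tfrac14\big(\lambda\sigma^2/2-2\lambda^2\big)=\sigma^4/128.\tag{5}$$

### B.4 The end of the curve stays hidden

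Say that $y$ *detects* $v_i$ if $v_i$ is within $\sqrt\sigma$ of the span of the $E_{i\bmod4}$-component of $y$. If $y$ is independent of $v_i$, this has probability at most $p=\sigma^{(m-1)/2}$. Indeed, the event consists of two spherical caps of base radius $\sqrt\sigma$, and each has area at most that of a hemisphere of that radius. In the same way, $\Pr(\mathcal E^c)\le(M+1)^2p/2$.

Suppose $t\ge0$ and $\|y-\xi(t)\|\le4\sigma$. The coefficient of $v_{i(t)}$ in $\xi(t)$ is at least $0.019$, so for small $\sigma$ the point $y$ detects $v_{i(t)}$. Since $i(t)>t+1/2$, we obtain for $1\le n\le M$:

$$y\text{ detects no }v_i\text{ with }i\ge n\quad\Longrightarrow\quad\|y-\xi(t)\|>4\sigma\ \text{ for all }t\ge n-1.\tag{6}$$

For such $y$ we have $F(y)=F_n(y)$, where $F_n$ is the field defined from the curve restricted to $[-5,n-1]$. The field $F_n$ depends only on $v_1,\dots,v_n$.

Consider an auxiliary run in which episode $n$ uses $F_n$ in place of $F$, with the same randomness for the learner and its actions. In this run, $x_n$ and the estimate $\hat x_n$ are independent of $v_n,\dots,v_{M+1}$. The probability that $\mathcal E$ fails, or that some $x_n$ or $\hat x_n$ with $n\le M$ detects some $v_i$ with $i\ge n$, is at most

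$$3(M+1)^2p\le12\,\sigma^{(m-5)/10}\le1/2.$$

Outside this event, induction on $n$ shows that the real and auxiliary runs agree for $M$ rounds. By (6), $\|x_n-\xi(M)\|>4\sigma$ for every $n\le M$, so (5) applies to each $x_n$. Averaging over the $v_i$, we obtain a fixed MDP in which, with probability at least $1/2$, the first $M$ gaps are all at least $\sigma^4/128$.

Finally, $M\le(\sqrt T/d')^{d'}\le\Gamma_d(\sqrt T)\le N$. Using $m\ge60$ and $\sigma\le1/60$,

$$\mathbb E\,\mathrm{Regret}_N\ge\sigma^4M/256\ge\sigma^{-m/10}\ge(\sqrt T/d')^{d'/250}.$$

If $d\le\sigma_0^5\sqrt T$, then $d'\ln(\sqrt T/d')\ge\frac d4\ln(1+\sqrt T/d)$. Otherwise $d'\ln(\sqrt T/d')\ge c_1\sqrt T\ge c_1\ln\Gamma_d(\sqrt T)$. This proves the first claim. When $d\ge\sqrt T$, we have $\sigma\ge\sigma_0/2$ and $M\ge e^{c_1\sqrt T}$, which proves the second. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 2

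At most $16k^2$ eigenvalues of $\hat\Sigma$ are at least $1/16$, so there are at most $1+32k^2$ children. Let $\Delta=x^\star-y$.

If $\|\Delta\|_{\Sigma_y}\le r/2$, Proposition 1 gives $\|b(y)-x^\star\|\le r/2$. Hence $\|\hat b-x^\star\|\le3r/4\le\theta r$.

Otherwise $\Delta^\top\hat\Sigma\Delta>r^2/4-r^2/8=r^2/8$. Eigenvalues below $1/16$ contribute at most $r^2/16$ to this quantity, and the other eigenvalues sum to at most $k^2$. So one of their eigenvectors, suitably signed, has $\langle\Delta,v\rangle\ge r/(4k)$. Then

$$\Big\|\Delta-\frac r{4k}v\Big\|^2\le r^2-\frac{r^2}{16k^2}=\theta^2r^2.$$

Projection onto $\mathcal X$ does not increase the distance to $x^\star$. ∎

### C.2 The overlap of the policy class

For $x\in\mathbb R^d$, let

$$p_x(\tau)=\prod_t\exp\big(\langle x,\phi(s_t,a_t)\rangle-A_{s_t}(x)\big).$$

This is the density of $P_x$ with respect to $P_0$, and the learner can compute it. The Hessian of $\ln p_x(\tau)$ in $x$ is at least $-H(\tau)$.

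**Lemma 2.** *For the list and proxies of Proposition 3,*

$$\int\max_{y\in Y}\frac{p_y^2}{p_{z(y)}}\,dP_0\le K.$$

*Proof.* We first bound the envelope of $p_x$ over a ball with center $x_0\in\mathcal X$ and radius $R_0$. For $\eta>0$, let $\bar p$ be the average of $p_w$ over $w\sim\mathcal N(x_0,\eta I)$. Then $\int\bar p\,dP_0=1$.

Fix $\tau$ and a point $x$ in the ball, and write $w=x+u$. For some vector $g$,

$$\ln p_w-\frac{\|w-x_0\|^2}{2\eta}\ge\ln p_x-\frac{R_0^2}{2\eta}+\langle g,u\rangle-\frac12u^\top\big(H(\tau)+I/\eta\big)u.$$

Exponentiate and integrate over $u$. By symmetry, dropping the linear term only decreases the integral. Using the arithmetic–geometric mean inequality and (1),

$$p_x\le\bar p\;e^{R_0^2/(2\eta)}\det(I+\eta H(\tau))^{1/2}\le\bar p\;e^{R_0^2/(2\eta)}(1+\eta\kappa^2/d)^{d/2}.$$

Put $a=R_0\kappa/d$ and $\eta=R_0^2(1+a)/(da)$. Then

$$\frac{R_0^2}{2\eta}=\frac d2\cdot\frac a{1+a}\le\frac d2\ln(1+a),\qquad1+\frac{\eta\kappa^2}d=1+a(1+a)\le(1+a)^2.$$

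Consequently

$$\int\sup_{\|x-x_0\|\le R_0}p_x\,dP_0\le\Gamma_d(R_0\kappa)^2.\tag{7}$$

Now let $z=z(y)$. We have

$$\ln\frac{p_y^2}{p_z\,p_{2y-z}}=\sum_t\big[A_{s_t}(z)+A_{s_t}(2y-z)-2A_{s_t}(y)\big]\le\|y-z\|_{H(\tau)}^2\le1.$$

The point $2y-z$ is within $R_0=D+1/k$ of $x_0$, and $R_0\kappa\le\omega+1$. By (7), the integral in the lemma is at most $e\,\Gamma_d(\omega+1)^2\le e^3\Gamma_d(\omega)^2$. ∎

### C.3 Proof of Proposition 3

Set $\gamma=\sqrt{\ell/(Km)}$ and $J=\sqrt{Km\ell}=\ell/\gamma$. In episode $i=1,\dots,m$, draw an entry of $Y$ from

$$\nu_i(y)\propto\exp\Big(-\gamma\sum_{l<i}w_l(y)\Big)$$

and run its proxy. Given the past, the trajectory $\tau_i$ has density $q_i=\sum_y\nu_i(y)p_{z(y)}$. For every $y\in Y$, define the weight

$$w_i(y)=\frac{p_y(\tau_i)}{q_i(\tau_i)+\gamma p_y(\tau_i)}.$$

For each task of $y$, start at any $\zeta_1\in Z$. Let $\zeta_{i+1}$ be the projection onto $Z$ of $\zeta_i-\eta\,w_i(y)\nabla h(\tau_i,\zeta_i)$, where $\eta=R/(L\sqrt{7Km})$. Return $\bar\zeta=\frac1m\sum_{i\le m}\zeta_i$.

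Below, $\mathbb E_i$ denotes expectation given the first $i-1$ episodes.

*Step 1: every candidate receives nearly full weight.* Let

$$u_i(y)=\int\frac{\gamma p_y^2}{q_i+\gamma p_y}\,dP_0.$$

Then $\mathbb E_iw_i(y)=1-u_i(y)$ and $\mathbb E_iw_i(y)^2\le u_i(y)/\gamma$. By Lemma 2,

$$\sum_y\nu_i(y)u_i(y)\le\gamma\int\sum_y\frac{\nu_i(y)p_{z(y)}}{q_i}\cdot\frac{p_y^2}{p_{z(y)}}\,dP_0\le\gamma K.$$

Define $W_i=\sum_y\exp\big(\gamma\sum_{l\le i}(1-w_l(y))\big)$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$,

$$\mathbb E_i\frac{W_i}{W_{i-1}}\le e^\gamma\Big(1-\gamma+\frac{3\gamma}2\sum_y\nu_i(y)u_i(y)\Big)\le e^{3\gamma^2K/2}.$$

Thus $\mathbb EW_m\le|Y|e^{3\ell/2}$. By Markov's inequality, except with probability $|Y|e^{-\ell}$,

$$\sum_i(1-w_i(y))\le\tfrac52J\qquad\text{for all }y\in Y.\tag{8}$$

*Step 2: the weights are not too large.* Fix $y$. Write $w_i=w_i(y)$ and $a_i=\gamma p_y(\tau_i)/q_i(\tau_i)$, so that $\gamma w_i=a_i/(1+a_i)$ and $\mathbb E_ia_i=\gamma$. Because $e^{v+v^2/2}\le1/(1-v)$ on $[0,1)$,

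$$\mathbb E_i\exp(\gamma w_i+\gamma^2w_i^2/2)\le\mathbb E_i(1+a_i)\le e^\gamma.$$

Except with probability $e^{-\ell}$, it follows that $\sum_i(\gamma w_i+\gamma^2w_i^2/2)\le\gamma m+\ell$. Together with (8), this gives

$$\sum_iw_i^2\le7J/\gamma=7Km.\tag{9}$$

*Step 3: the tasks are solved.* Fix a task of $y$ and a minimizer $\zeta^*$ of its expected loss under $P_y$. Let

$$g_i(\tau)=\frac{h(\tau,\zeta_i)-h(\tau,\zeta^*)}{RL}\in[-1,1],\qquad\chi_i=\frac{1-g_i}2\in[0,1].$$

The standard bound for projected gradient descent [25] and (9) give

$$\sum_iw_ig_i(\tau_i)\le\frac1{RL}\Big(\frac{R^2}{2\eta}+\frac{\eta L^2}2\sum_iw_i^2\Big)\le\sqrt{7Km}.$$

Evaluating at $\tau_i$, we have $\gamma w_i\chi_i\le\frac{a_i\chi_i}{1+a_i\chi_i}\le\ln(1+a_i\chi_i)$. The function $\chi_i$ is determined by the past, so

$$\mathbb E_ie^{\gamma w_i\chi_i(\tau_i)}\le1+\gamma\,\mathbb E_{P_y}\chi_i\le e^{\gamma\mathbb E_{P_y}\chi_i}.$$

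Except with probability $e^{-\ell}$, therefore, $\sum_iw_i\chi_i(\tau_i)\le\sum_i\mathbb E_{P_y}\chi_i+J$. Rearranging and using (8),

$$\sum_i\mathbb E_{P_y}g_i\le\sum_iw_ig_i(\tau_i)+\sum_i(1-w_i)+2J\le\sqrt{7Km}+\tfrac92J\le8J\le\varepsilon m.$$

Convexity now gives the claim for $\bar\zeta$. The failure probabilities sum to at most $4|Y|e^{-\ell}$. ∎

### C.4 Proof of Theorem 2

**Lemma 3.** *If $y,z\in\mathcal X$ and $f_y(z)-\min f_y\le\epsilon$, then $\rho(z)\le2\epsilon+\kappa^2\|z-y\|^2$.*

*Proof.* By Proposition 1, $f_z-f_y$ is $\lambda$-Lipschitz with $\lambda=\kappa\|z-y\|$. Let $u\in\mathcal X$ and $a=\|u-b(y)\|$. Strong convexity gives $\|z-b(y)\|\le\sqrt{2\epsilon}$ and $f_y(z)-f_y(u)\le\epsilon-a^2/2$. Hence

$$f_z(z)-f_z(u)\le\epsilon-a^2/2+\lambda(\sqrt{2\epsilon}+a)\le2\epsilon+\lambda^2.\qquad∎$$

Any child $y'$ of an unpruned point $y$ in stage $j$ satisfies

$$\|y'-y\|\le2kr_j,\qquad\|y'-\hat b(y)\|\le3kr_j.\tag{10}$$

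By the rule for choosing proxies, each proxy is within $1/k$ of its list entry, so Proposition 3 applies in every stage. Since $|Y_j|\le(33k^2)^j$, stage $j$ fails with probability at most $\delta2^{-j-1}$. With probability at least $1-\delta$ no stage fails, and we work on this event.

We prove the following by induction on $j$.

- (a) Every $x^\star\in X^\star$ is within $r_j$ of an entry of $Y_j$.
- (b) Every $y\in Y_j$ has $\|b(y)-y\|\le4k^2r_j$.
- (c) Every $y\in Y_j$ has $\rho(z(y))\le6k^4r_j^2$.

They hold for $j=0$ by (1). Assume them for $j$, and write $r=r_j\le2$.

By (b), the domain of the first task contains $b(y)$. This task has $R=8k^2r$ and $L=1$, so

$$f_y(\hat b(y))-\min f_y\le r^2/32,\qquad\|\hat b(y)-b(y)\|\le r/4.$$

The second task has $R=L=2k^2$, and its excess loss equals $\frac12\|\hat\Sigma_y-\Sigma_y\|_F^2$. This is at most $4k^4\varepsilon\le1/128$. So Proposition 2 applies to every $y\in Y_j$.

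For (a), suppose $\|y-x^\star\|\le r$. Proposition 1 gives $\|b(y)-y\|\le(\kappa+1)r=kr$, so $y$ is not pruned. One of its children is within $\theta r=r_{j+1}$ of $x^\star$. In particular, the list is never empty.

For (b), let $y'$ be a child of $y$. By (10) and Proposition 1,

$$\|b(y')-y'\|\le2\kappa kr+r/4+3kr\le\tfrac{13}4k^2r\le4k^2\theta r.$$

For (c), if $3k^2r\le1$, Lemma 3 gives $\rho(\hat b(y))\le r^2/16+4k^4r^2\le5k^4r^2$. Otherwise $\rho(y')\le\frac12\le5k^4r^2$. Since $5\le6\theta^2$, the induction is complete.

It remains to convert stages into rounds. The length $m_j$ of stage $j$ satisfies

$$\theta^{-2j}\le m_j\le CKk^8\ell_j/r_j^2.$$

Suppose round $n$ lies in stage $j$. Since $1-\theta^2=1/(16k^2)$, summing a geometric series gives $n\le CKk^{10}\ell_j/r_j^2$. By (c),

$$\rho(x_n)\le CKk^{14}\ell_j/n.$$

If $j\ge1$, then $n\ge m_{j-1}\ge e^{(j-1)/(16k^2)}$. Thus $j\le1+16k^2\ln n$ in all cases, and $\ell_j\le Ck^3\ln(2n/\delta)$. Restoring units proves the first bound.

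For the expected regret, take $\delta=1/N$ and sum over $n\le N$. The failure event contributes at most $G^2/(2\alpha)$. Since $k\le\Gamma_d(\kappa)$ and $\Gamma_d(\omega)\le\Gamma_d(\kappa)^2$, we have $k^{17}\Gamma_d(\omega)^2\le\Gamma_d(\kappa)^{21}$.

Finally, round $n$ processes at most $(33k^2)^{j+1}=(2n)^{O(k^2\ln2k)}$ list entries, each with $\operatorname{poly}(d,T)$ operations. ∎
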